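# IGNORABLE RANDOM TRIMMING: THE LARGEST RETAINED SAMPLE, ITS STUDENTIZED MEAN AND ITS BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract:** We call a rule for deleting outliers ignorable if, locally uniformly, the retained data are asymptotically indistinguishable in total variation from an i.i.d. sample of the trimmed population. If a sharp trimming level lies at a point of positive density and has a nonzero influence function, an ignorable rule keeps only $o_p(\sqrt n)$ observations. For differentiable trimming weights with asymptotically linear estimators and an estimable influence kernel, we determine the optimal fraction of data that an ignorable rule can keep. An explicit rule based on correlated random deletions comes arbitrarily close to this fraction. When the trimmed law is nondegenerate and has bounded support, the ordinary $t$-statistic and its bootstrap are then valid without correction. For affine equivariant trimming at $c$ standard deviations, we find the least possible loss of data at the normal law. As $c\to\infty$ it is asymptotic to $(e^2/7)c^4$ times the probability of an outlier.

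**Keywords:** trimmed means; outlier rejection; total variation; central limit theorems; bootstrap

**2010 MR Subject Classification:** 60F05; 62E20; 62G35

## 1 Introduction

A common protection against outliers is to compute two levels $a_n<b_n$ from the sample, delete the observations outside $[a_n,b_n]$, and analyse the rest as if nothing had been deleted. The levels may come from sample quantiles or, as in Hampel [3], from the median and the median absolute deviation. The average of the retained data is a randomly trimmed mean.

Chen and Giné [1] (henceforth CG) prove a central limit theorem for such means. The limiting variance involves the density at the levels, so the ordinary $t$-statistic of the retained data is in general not asymptotically standard normal. Luo, Ma, Ma and Zhou [2] show that this statistic and its bootstrap are valid if the levels converge faster than $n^{-1/2}$. Their condition excludes the usual rejection rules. Other work studies or corrects particular procedures after deletion. Examples are Johansen and Nielsen [4] for regression estimators, Berenguer-Rico and Wilms [5] for heteroscedasticity tests, and Chen and Bien [6] for selective inference in the Gaussian linear model.

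We ask whether the deletion itself can be arranged so that no later procedure needs correction. Precisely, the retained data should be close in total variation to an i.i.d. sample from a nonrandom trimmed law $Q(P)$, although the population $P$ is unknown. We call such a rule *ignorable*. Sample splitting does not achieve this, because it truncates the population at random levels. Our results are as follows.

1. If a sharp level lies at a point of positive density and has a nonzero influence function, an ignorable rule keeps only $o_p(\sqrt n)$ observations (Theorem 2).
2. For differentiable and estimable trimming weights (conditions (D) and (L) below), on any sample space, the optimal retained fraction is an explicit number $r(P)>0$. A single randomized rule comes within any prescribed factor $1-\delta$ of $r(P)$ at all such $P$ (Theorem 3).
3. There is an affine invariant rule that deletes everything beyond $c$ robust standard deviations and is ignorable at every continuous, strictly increasing distribution function. No density or moment is needed. At the normal law its loss of data can be made arbitrarily close to the least possible, which we determine (Theorem 5).

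The main point is that deletion alone suffices. Estimating the weights adds variability to the retained sample. We offset exactly that amount by correlating the coin tosses that decide which observations are kept.

Several ideas come from elsewhere. With known weights the problem is von Neumann's rejection sampling [7]. Reweighting independent selections to control linear statistics goes back to Hájek's rejective sampling [8]. Our upper bounds are data-processing arguments, related to the comparison of Gaussian experiments by information [9]. Imitating i.i.d. samples in total variation is the subject of sample amplification [10], and ratios of Fisher informations occur as conversion rates in quantum information [11]. The conversions in [9–11] may create new data, whereas ours must return a subsample.

Section 2 gives the definitions and recalls the results of [1, 2]. Section 3 proves the main theorem. Section 4 treats the studentized mean and its bootstrap. Section 5 solves the location–scale example.

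## 2 Definitions and Existing Results

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and put $\nu_n(f)=n^{-1/2}\sum_i(f(X_i)-Pf)$. We write $\|\cdot\|$ for the $L^2(P)$ norm and for operator norms, $\|\cdot\|_\infty$ for the $P$-essential supremum, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

On the real line, let $a<b$ be the population levels, with $P[a,b]>0$, and let $\theta=E(X\mid a\le X\le b)$. Let $\theta_n$ be the mean of the observations in $[a_n,b_n]$. The following result is quoted for comparison only.

**Theorem 1** ([1, 2]) Suppose $P$ has a continuous density $f$ near $a$ and $b$, with $f(a)+f(b)>0$. Suppose also that
$$\sqrt n(a_n-a)=\nu_n(h_1)+o_p(1),\qquad \sqrt n(b_n-b)=\nu_n(h_2)+o_p(1),$$
where $h_1,h_2\in L^2(P)$. Then $\sqrt n(\theta_n-\theta)$ is asymptotically centered normal, with the variance of
$$\frac{(X-\theta)I_{[a,b]}(X)+(b-\theta)f(b)h_2(X)-(a-\theta)f(a)h_1(X)}{P[a,b]}.$$
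If $h_1=h_2=0$, the ordinary $t$-statistic of the retained data is asymptotically $N(0,1)$.

Now let $\mathcal P$ be a class of laws on a measurable space. A *local sequence* at $P$ with score $s$ consists of laws $P_n\in\mathcal P$ with $P_n\ll P$ and
$$\sqrt n\big(\sqrt{dP_n/dP}-1\big)\to s/2\quad\text{in }L^2(P).$$
In this paper $P_n$ never denotes the empirical measure. We assume that $(1+s/\sqrt n)P\in\mathcal P$ for large $n$ whenever $s$ is bounded and $Ps=0$.

For any local sequence, $Ps=0$ and $\sqrt n(P_n-P)f\to P(fs)$ for bounded $f$. Moreover, under $P^n$,
$$\log(dP_n^n/dP^n)=\nu_n(s)-\|s\|^2/2+o_p(1),\tag{2.1}$$
so $P_n^n$ and $P^n$ are mutually contiguous [12, Lemma 25.14 and Chapter 6].

A *trimming functional* assigns to each $P\in\mathcal P$ a law $Q(P)=w_P^2P$, where $w_P\ge0$ is bounded and $Pw_P^2=1$. A *rule* chooses indicators $\xi_1,\dots,\xi_n\in\{0,1\}$ from the sample, possibly at random. The retained observations, those with $\xi_i=1$, are denoted $Y_1,\dots,Y_N$ in their original order.

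**Definition** Put
$$d_n(P)=\inf_\nu\Big\|\mathcal L_P(Y_1,\dots,Y_N)-\sum_m\nu(m)\,Q(P)^m\Big\|_{TV},\tag{2.2}$$
where $\nu$ ranges over laws on $\{0,\dots,n\}$. A rule is *ignorable at $P$* if $d_n(P_n)\to0$ for every local sequence at $P$, including the constant one.

Taking $\nu$ to be the law of $N$ increases the distance in (2.2) by a factor of at most 2.

Write $w=w_P$. Our conditions involve a kernel $k\in L^2(P\otimes P)$ with $\int k(x,y)\,dP(y)=0$, and the operator $Ks(x)=\int k(x,y)s(y)\,dP(y)$.

**(D)** For every local sequence with score $s$, we have $\|w_{P_n}-w\|_\infty\to0$ and $\sqrt n(w_{P_n}-w)\to Ks$ in $L^2(P)$.

**(L)** There are statistics $\hat w_i\ge0$ and $\hat k_{ij}$, with $\hat k_{ii}=0$, such that under $P^n$
$$\sum_i\Big(\hat w_i-w(X_i)-\frac1n\sum_{j\ne i}k(X_i,X_j)\Big)^2=o_p(1),\qquad \frac1{n^2}\sum_{i\ne j}\big(\hat k_{ij}-k(X_i,X_j)\big)^2=o_p(1).$$

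When (L) is assumed at several laws, the statistics are the same for all of them. Define
$$Ts=ws+2Ks,\qquad r(P)=\frac1{\max(\|w\|_\infty,\|T\|)^2}\in(0,1].\tag{2.3}$$
By (D),
$$\sqrt n\big(\sqrt{dQ(P_n)/dP}-w\big)\to Ts/2.\tag{2.4}$$
Hence $\|Ts\|^2$ is the Fisher information of the trimmed laws, and $Ts\perp w$ when $Ps=0$. Also $T1=w$.

If $P$ is atomless, compactness of $K$ shows that the essential norm of $T$ is $\|w\|_\infty$. In that case $r(P)=\inf\{\|s\|^2/\|Ts\|^2: Ps=0\}$, the smallest ratio of the information before trimming to the information after it.

The next lemma shows that (D) and (L) cover smooth weights with levels of the kind considered by CG.

**Lemma 1** Let $u(x,t)\in[0,1]$, $t\in\mathbb R^d$, have two derivatives in $t$ that are bounded uniformly in $x$ and locally in $t$. Let $w_P=u(\cdot,\tau(P))/\sqrt p$, where $p=Pu^2(\cdot,\tau(P))>0$. Suppose that, for some centered square integrable $h$,

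- $\sqrt n(\tau(P_n)-\tau(P))\to P(hs)$ along local sequences;
- an estimator $\tau_n$ satisfies $\sqrt n(\tau_n-\tau(P))=\nu_n(h)+o_p(1)$;
- statistics $\hat h_i$ satisfy $n^{-1}\sum_i|\hat h_i-h(X_i)|^2=o_p(1)$.

Then (D) and (L) hold. Let $u$ and its gradient $\dot u$ be evaluated at $\tau(P)$, and let $\Pi$ be the projection onto the orthogonal complement of $u$. Then
$$Ts=p^{-1/2}\,\Pi\big(us+2\dot u^TP(hs)\big)\quad\text{when }Ps=0.\tag{2.5}$$

**Proof** Put $h_0=u^2-p+2P(u\dot u)^Th$ and $\hat p=n^{-1}\sum_iu^2(X_i,\tau_n)$. By Taylor's formula, $\sqrt n(\hat p-p)=\nu_n(h_0)+o_p(1)$, and the derivative of $p$ along a local sequence is $P(h_0s)$. Set
$$k(x,y)=p^{-1/2}\Big(\dot u(x)^Th(y)-\frac{u(x)h_0(y)}{2p}\Big),\qquad \hat w_i=\frac{u(X_i,\tau_n)}{\sqrt{\hat p}}.$$
Another Taylor expansion gives (D), and shows that
$$\hat w_i-w(X_i)=n^{-1}\sum_jk(X_i,X_j)+o_p(n^{-1/2})$$
uniformly in $i$. The terms with $j=i$ contribute $O_p(1/n)$ to the first sum in (L).

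For $i\ne j$, define $\hat k_{ij}$ by substituting $\tau_n$, $\hat h_j$ and sample averages in $k$. This gives the second part of (L). Formula (2.5) follows from the expression for $k$. ∎

The kernel need not have finite rank. Let $F$ be a continuous distribution function and $w_P=u(F)$, where $u\in C^2[0,1]$, $u\ge0$ and $\int u^2=1$. The same expansion gives (D) and (L) with $k(x,y)=u'(F(x))(I\{y\le x\}-F(x))$.

## 3 Asymptotics of the Trimmed Sample

We first show why sharp levels must be given up.

**Theorem 2** Let $Q(P)=P(\,\cdot\mid[a(P),b(P)])$ with $a(P)<b(P)$. Suppose the distribution function of $P$ has a positive derivative at $b=b(P)$. Suppose also that $\sqrt n(b(P_n)-b)\to P(h_2s)$ along local sequences, where $h_2\in L^2(P)$ is not constant. Then every rule that is ignorable at $P$ has $N=o_p(\sqrt n)$.

**Proof** Choose a bounded centered $s$ with $P(h_2s)<0$, and let $I_n=(b(P_n),b]$. Then $Q(P_n)(I_n)=0$, while $Q(P)(I_n)\ge\gamma/\sqrt n$ for some $\gamma>0$ and all large $n$.

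By ignorability, the probability that some retained point lies in $I_n$ tends to zero under $P_n$. By contiguity it also tends to zero under $P$. But under $P$ it is at least $1-E(1-\gamma/\sqrt n)^N-o(1)$. Hence $N/\sqrt n\to0$ in probability. ∎

We now assume (D) and (L) and construct a rule that keeps a fraction $r$ of the data. An oracle who knows $P$ would keep each $X_i$ independently with probability $\alpha^2(X_i)$, where $\alpha=\sqrt r\,w$. Put $\beta=\sqrt{1-\alpha^2}$.

To motivate the construction, consider $n^{-1/2}\sum_i\xi_if(X_i)/\alpha(X_i)$ with $f\perp w$. Under the oracle its variance is $\|f\|^2$. With estimated weights, its conditional mean given the sample has asymptotic variance $r\|T^*f\|^2$. The coin tosses should therefore contribute $\langle f,(I-rTT^*)f\rangle$, whereas independent tosses contribute $\|\beta f\|^2$.

**The rule $R_r$.** Put
$$\hat\alpha_i=\sqrt r\,\hat w_i,\qquad \hat\beta_i=(1-\hat\alpha_i^2)^{1/2},\qquad \hat M=(2\sqrt r\,\hat k_{ij}/n)_{i,j}.$$
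Regarding $\hat\alpha$ and $\hat\beta$ as diagonal matrices, define
$$\hat\Sigma=\hat\beta^{-1}\big(I-(\hat\alpha+\hat M)(\hat\alpha+\hat M)^T\big)\hat\beta^{-1},\qquad \hat A=\hat\Sigma^{-1}-I.\tag{3.1}$$
Keep nothing unless $\max_i\hat\alpha_i<1$ and $\hat\Sigma$ is positive definite.

Let $\hat\pi$ be the law of independent indicators with means $\hat\alpha_i^2$. Put $\hat e_i=(\xi_i-\hat\alpha_i^2)/(\hat\alpha_i\hat\beta_i)$, with $\hat e_i=0$ if $\hat\alpha_i=0$. Define
$$\Psi(A)=\tfrac12\big(\log\det(I+A)-\operatorname{tr}A\big)-\tfrac12\sum_{i\ne j}A_{ij}\hat e_i\hat e_j,\qquad \hat\rho(\xi)=e^{\Psi(\hat A)}.$$
Let $\kappa(\ell)=\sum_\xi\hat\pi(\xi)(\hat\rho(\xi)\wedge\ell)$. Let $\hat\ell$ be the largest integer $\ell\le n$ with $\kappa(\ell)\le1+1/\ell$; the value $\ell=1$ always qualifies. The rule draws $\xi$ with probability
$$\hat\pi(\xi)\,\big(\hat\rho(\xi)\wedge\hat\ell\big)/\kappa(\hat\ell).\tag{3.2}$$
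An observation with $\hat w_i=0$ is always deleted.

The cancellation behind this rule is the following Gaussian identity.

**Lemma 2** Let $H,\Delta,\Gamma\in\mathbb R^d$ and $G$ be jointly centered Gaussian vectors, and let $U=(\Delta,\Gamma)\in\mathbb R^{2d}$. Suppose that $H$ is independent of $U$ and that $H-\Gamma$ is independent of $G$. Put $V=\operatorname{Cov}H$, $J=\operatorname{Cov}\Delta$, $C=\operatorname{Cov}U$, $C_1=\operatorname{Cov}(U,\Delta)$ and
$$\Theta=\begin{pmatrix}V&I\\ I&0\end{pmatrix}.$$
Suppose the eigenvalues $\lambda_j$ of $I-\Theta C$ are positive. Define $B=(I-\Theta C)^{-1}\Theta$ and
$$\rho(x)=\det(I-\Theta C)^{-1/2}e^{-x^TBx/2},\qquad \Lambda=e^{H^T\Delta-H^TJH/2}.$$
Then
$$E[\Lambda\,\rho(U-C_1H)\mid G]=1.\tag{3.3}$$
Moreover, $E\rho(U)=1$ and $E[\rho(U)\log\rho(U)]=\frac12\sum_j(\lambda_j-1-\log\lambda_j)$. For every $f\ge0$, $E[\Lambda f(U-C_1H)]=Ef(U)$.

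**Proof** Write all the vectors as linear functions of a standard Gaussian vector $(W_1,W_2)$, with $H=h^TW_1$ and $U=v^TW_2$. Here $h$ and $v=(v_1,v_2)$ are matrices.

The matrix $\Sigma=I-v\Theta v^T$ has the same eigenvalues other than 1 as $I-\Theta C$, and $\Sigma^{-1}=I+vBv^T$. Hence $\rho(v^TW_2)$ is the density of $N(0,\Sigma)$ with respect to $N(0,I)$. Given $W_1$, $\Lambda$ is the density of $N(v_1H,I)$ with respect to $N(0,I)$. Since $v^Tv_1=C_1$, the last three assertions follow.

It also follows that $\Lambda\rho(U-C_1H)$ is the density of the law under which $W_1$ is standard and $W_2\mid W_1\sim N(v_1H,\Sigma)$. Under that law, $x^TW_1+y^TW_2$ is centered normal with variance
$$|x+hv_1^Ty|^2+y^T\Sigma y=|x|^2+|y|^2+2(v_1^Ty)^T(h^Tx-v_2^Ty).$$
The vector $h^Tx-v_2^Ty$ is the original covariance of $H-\Gamma$ with $x^TW_1+y^TW_2$. It vanishes for linear functions of $G$. So the law of $G$ is unchanged, which is (3.3). ∎

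Fix $0<r<r(P)$ and a local sequence $P_n$ with score $s$. Choose $\eta>0$ so that $\|\alpha\|_\infty$ and $\sqrt r\,\|T\|$ are at most $1-\eta$.

Since $w_{P_n}\ge0$, applying (D) to opposite scores shows that $k(x,\cdot)=0$ for almost all $x$ with $w(x)=0$. Hence, for each $0<\varepsilon<\eta/4$, there are bounded functions $g,h$ with values in some $\mathbb R^d$ such that
$$Ph=0,\qquad g=0\text{ on }\{w<\gamma\}\text{ for some }\gamma>0,\qquad \big\|2\sqrt r\,k(x,y)-g(x)^Th(y)\big\|_{L^2(P\otimes P)}\le\varepsilon.$$
We use the notation
$$\alpha_i=\sqrt r\,w_{P_n}(X_i),\quad \beta_i=(1-\alpha_i^2)^{1/2},\quad g_i=g(X_i),\quad h_i=h(X_i)-P_nh,$$
$$z_i=\beta_i^{-2}(g_i/\alpha_i,\ h_i),\qquad v_i=\alpha_i\beta_iz_i,\qquad M=(g_i^Th_j/n)_{i,j},$$
$$H_n=n^{-1/2}\sum_ih_i,\qquad U_n=(\Delta_n,\Gamma_n)=n^{-1/2}\sum_i(\xi_i-\alpha_i^2)z_i,$$
with $0/0=0$. For fixed $\varepsilon$ and large $n$, the $z_i$ are uniformly bounded. We write $S\approx S'$ if, under $P_n$,
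$$\lim_{\varepsilon\to0}\limsup_n\Pr(|S-S'|>t)=0\quad\text{for all }t>0.$$

**Lemma 3** Put $\delta_i=\hat\alpha_i-\alpha_i-g_i^TH_n/(2\sqrt n)$. Then
$$\sum_i\delta_i^2\approx0,\qquad\|\hat M-M\|_{HS}\approx0,\tag{3.4}$$
$$\max_i|\hat\alpha_i-\alpha_i|=o_p(1),\qquad\sum_i(\hat\alpha_i-\alpha_i)^2=O_p(1).\tag{3.5}$$
Further, let $\hat T=\operatorname{diag}(\hat w_i)+(2\hat k_{ij}/n)$. Then $\hat r=\max(\max_i\hat w_i,\|\hat T\|)^{-2}$ tends to $r(P)$ in probability.

**Proof** By contiguity we may argue under $P^n$. The kernel $k'=\sqrt r\,k-g^Th/2$ is centered in its second argument. Therefore
$$E\sum_i\Big(\frac1n\sum_{j\ne i}k'(X_i,X_j)\Big)^2=\frac1{n^2}E\sum_{i\ne j}k'(X_i,X_j)^2\le\frac{\varepsilon^2}4.$$
By (D),
$$\limsup_nE\sum_i\big(\alpha_i-\alpha(X_i)-g_i^TP_nh/2\big)^2\le\varepsilon^2\|s\|^2/4.$$
The diagonal terms of $g^Th$ are bounded and so are negligible. Condition (L) and Markov's inequality now give (3.4). The quantities in (3.5) do not depend on $\varepsilon$, so (3.5) follows from (3.4).

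For the last assertion, note that $\max(\|w\|_\infty,\|T\|)$ is Lipschitz in $w$ for the supremum norm and in $K$ for the Hilbert–Schmidt norm. The same is true of its sample version. By (L), (3.5) and approximation, it suffices to treat known step functions $w$ and $k$ on a finite partition into cells of positive probability.

For these, the quantity is the larger of $\max_jw_j$ and the norm of the matrix $\operatorname{diag}(w_j)+(2\sqrt{p_jp_l}\,k_{jl})$. Here the $p_j$ are the cell probabilities, or the cell frequencies in the sample version. The law of large numbers finishes the proof. ∎

Let $V=Phh^T$, and let $C$ be the second moment matrix of $(g,\alpha h)/\beta$ under $P$. Let $C_1$ consist of the first $d$ columns of $C$, and let $J$ be its upper left $d\times d$ block. Define $\Theta$, $B$ and $\rho$ as in Lemma 2.

**Lemma 4** The eigenvalues of $I-\Theta C$ satisfy $\lambda_j\ge3\eta/4$ and $\sum_j(\lambda_j-1)^2\le c_0^2$, where $c_0$ does not depend on $\varepsilon$. With probability tending to one, $R_r$ is given by (3.2), and $\hat\ell\to\infty$ in probability. If $\xi$ is drawn from $\hat\pi$, then
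$$\log\hat\rho\approx\log\rho(U_n-C_1H_n).\tag{3.6}$$

**Proof** Put $T_\varepsilon f=\alpha f+g^TP(hf)$, so that $\|T_\varepsilon\|\le1-3\eta/4$. Expanding the product shows that the operator $\beta^{-1}(I-T_\varepsilon T_\varepsilon^*)\beta^{-1}$ has the same eigenvalues other than 1 as $I-\Theta C$. This operator is at least $(3\eta/4)I$. Its Hilbert–Schmidt distance from $I$ is bounded in terms of $\eta$ and $\|K\|_{HS}$. This proves the first assertion.

Let $\Sigma_n$ and $A_n$ be defined by (3.1) with $(\alpha_i)$ and $M$ in place of their estimators. Let $v$ be the matrix with rows $v_i^T$, and put $C_n=v^Tv/n$. Let $\Theta_n$ be $\Theta$ with $V$ replaced by $n^{-1}\sum_ih_ih_i^T$. Then
$$\Sigma_n=I-v\Theta_nv^T/n,\qquad A_n=vB_nv^T/n,\qquad B_n=(I-\Theta_nC_n)^{-1}\Theta_n,$$
and $(C_n,\Theta_n,B_n)\to(C,\Theta,B)$ in probability. Since
$$I-\hat\Sigma=\hat\beta^{-1}(\hat M\hat\alpha+\hat\alpha\hat M^T+\hat M\hat M^T)\hat\beta^{-1},$$
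Lemma 3 gives $\|\hat\Sigma-\Sigma_n\|_{HS}\approx0$.

We may therefore assume that both matrices are at least $(\eta/2)I$ and lie within Hilbert–Schmidt distance $c_0+1$ of $I$. In particular the rule is given by (3.2), and $\|\hat A-A_n\|_{HS}\approx0$.

The gradient of $\log\det(I+A)-\operatorname{tr}A$ is $-(I+A)^{-1}A$. Its Hilbert–Schmidt norm is bounded, uniformly in $\varepsilon$, on the segment from $A_n$ to $\hat A$. Given the sample, the $\hat e_i$ are independent and centered, with variances at most 1. So $\sum_{i\neq j}(\hat A-A_n)_{ij}\hat e_i\hat e_j$ has conditional second moment at most $2\|\hat A-A_n\|_{HS}^2$. Hence $\log\hat\rho\approx\Psi(A_n)$.

Put $S_n=n^{-1/2}v^T\hat e$. Then
$$2\Psi(A_n)=-\log\det(I-\Theta_nC_n)-S_n^TB_nS_n+\operatorname{tr}B_n\Big(\frac1n\sum_i\hat e_i^2v_iv_i^T-C_n\Big).$$
We have
$$\hat e_iv_i=(\xi_i-\hat\alpha_i^2)z_i+\hat e_i(\alpha_i\beta_i-\hat\alpha_i\hat\beta_i)z_i.$$
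The first term is bounded. The second is conditionally centered, and by (3.5) its conditional second moment is $o_p(1)$ uniformly in $i$. Chebyshev's inequality shows that the trace term is $o_p(1)$ and that
$$S_n=n^{-1/2}\sum_i(\xi_i-\hat\alpha_i^2)z_i+o_p(1).$$
By Lindeberg's theorem, the conditional law of $S_n$ tends to $N(0,C)$ in probability.

Thus $\log\hat\rho\approx\log\rho(S_n)$, and for fixed $\ell$,
$$\kappa(\ell)\approx\int(\rho\wedge\ell)\,dN(0,C)\le1.$$
Since $\kappa(\ell)$ does not depend on $\varepsilon$, it follows that $\Pr(\hat\ell\ge\ell)\to1$.

Finally, write $\hat\alpha_i^2-\alpha_i^2=2\alpha_i(\hat\alpha_i-\alpha_i)+(\hat\alpha_i-\alpha_i)^2$ and use (3.5). With $\delta_i'=2\delta_i/\beta_i$ this gives
$$U_n-C_1H_n=n^{-1/2}v^T(\hat e+\delta')+o_p(1).$$
Replacing $S_n$ by this vector changes the quadratic form by
$$2\delta'^TA_n\hat e+\delta'^TA_n\delta'+o_p(1).$$
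The first term has conditional second moment at most $4\|A_n\|^2|\delta'|^2$, and $\|A_n\|$ is bounded uniformly in $\varepsilon$. By (3.4) the change is $\approx0$. This proves (3.6). ∎

For the converse we use the affinity $\mathcal A(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$ of subprobability measures. It is multiplicative over products, does not decrease under measurable maps, and is uniformly continuous in total variation.

**Lemma 5** Let $Q$ be any trimming functional. Suppose a rule is ignorable at $P$ and $\limsup_n\Pr_P(N\ge rn)=q>0$, where $r>0$. Then $r\|w\|_\infty^2\le1$. Moreover, for local sequences $P_n^\pm$ with scores $\pm s$,
$$\liminf_n\ rn\int\Big(\sqrt{dQ(P_n^+)}-\sqrt{dQ(P_n^-)}\Big)^2\le\|s\|^2-2\log q.\tag{3.7}$$

**Proof** Let $m=\lceil rn\rceil$, and pass to a subsequence along which $\Pr_P(N\ge m)\to q$. On this event, a fixed set $S$ contains $mQ(P)(S)+o_p(n)$ of the points $Y_1,\dots,Y_m$. It contains only $nP(S)+o_p(n)$ of the $X_i$. Hence $rQ(P)\le P$, which is the first assertion.

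Consider the laws of the sample and the indicators under $P_n^+$ and $P_n^-$, restricted to $\{N\ge m\}$. By (2.1), the geometric mean of the two likelihood ratios with respect to $P^n$ tends in probability to $e^{-\|s\|^2/2}$. So the affinity of the restricted laws is at least $qe^{-\|s\|^2/2}-o(1)$.

Their images under the map to $(Y_1,\dots,Y_m)$ are within $o(1)$ of $\Pr_{P_n^\pm}(N\ge m)\,Q(P_n^\pm)^m$. Therefore
$$qe^{-\|s\|^2/2}-o(1)\le\mathcal A\big(Q(P_n^+),Q(P_n^-)\big)^m.$$
For probability measures, $\mathcal A\le\exp\big(-\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\big)$. This gives (3.7). ∎

We can now prove the main result.

**Theorem 3** Assume (D) and (L) at $P$, and define $r(P)$ by (2.3).

(i) For $0<r<r(P)$, the rule $R_r$ is ignorable at $P$, and $N/n\to r$ in probability.

(ii) For every $\delta\in(0,1)$ there is a single rule that is ignorable at every $P$ satisfying (D) and (L), and for which $\Pr_P\{N\ge(1-\delta)r(P)n\}\to1$ at each such $P$.

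(iii) For every rule that is ignorable at $P$ and every $r>r(P)$, we have $\Pr_P(N\ge rn)\to0$.

**Proof** (i) Let $Z_i=X_i$ if $\xi_i=1$, and $Z_i=*$ otherwise. Let $\pi$ be the oracle for $P_n$, which uses independent indicators with means $\alpha_i^2$. Under $\pi$, $N$ is binomial $(n,r)$, and given $N$ the retained data are i.i.d. with law $Q(P_n)$. It suffices to show that the total variation distance $D_n$ between the laws of $Z=(Z_1,\dots,Z_n)$ under $R_r$ and under $\pi$ tends to zero.

Let $\pi'$ use independent indicators with means $(\hat\alpha_i-\delta_i)^2$. It is well defined with probability tending to one. The Hellinger bound for product measures gives
$$\|\hat\pi-\pi'\|_{TV}\le c(\eta)\Big(\sum_i\delta_i^2\Big)^{1/2}\approx0.$$
Where $g_i\ne0$, the $\alpha_i$ are bounded away from 0 and 1. Taylor's formula therefore gives, under $\pi$,
$$\log(d\pi'/d\pi)=H_n^T\Delta_n-H_n^TJH_n/2+o_p(1).$$

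Fix an integer $\ell\ge2$ and a number $\ell'$, which may depend on $\varepsilon$. Define the bounded continuous function
$$f(H,U)=(\Lambda\wedge\ell')\,\big(\rho(U-C_1H)\wedge\ell\big).$$
Regard each rule as a joint law of the sample and the indicators. Write $\mu\gtrsim\mu'$ if the mass of $(\mu'-\mu)_+$ vanishes as $n\to\infty$ and then $\varepsilon\to0$. Lemma 4 and the two estimates for $\pi'$ give
$$(1+1/\ell)R_r\ \gtrsim\ (\hat\rho\wedge\ell)\,\hat\pi\ \gtrsim\ \big(\rho(U_n-C_1H_n)\wedge\ell\big)\,\pi'\ \gtrsim\ f(H_n,U_n)\,\pi.$$
Put $f_n=E_\pi[f(H_n,U_n)\mid Z]$. Taking the marginal laws of $Z$, we obtain
$$\limsup_nD_n\le\frac1\ell+\limsup_{\varepsilon\to0}\limsup_nE_\pi(1-f_n)_+.\tag{3.8}$$

Under $\pi$, $(H_n,U_n)$ is a normalized sum of bounded, centered i.i.d. vectors $\zeta_i$. Split each as $\zeta_i'+\zeta_i''$, where $\zeta_i'=E_\pi[\zeta_i\mid Z_i]$. Given $Z$, the $\zeta_i''$ vanish for retained observations and are centered and i.i.d. for deleted ones. Also $(n-N)/n\to1-r$.

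By the central limit theorem, $n^{-1/2}\sum_i\zeta_i'$ converges in law to a Gaussian vector $G$. The conditional law of $n^{-1/2}\sum_i\zeta_i''$ given $Z$ converges in probability to the law of a Gaussian vector $G''$. Take $G''$ independent of $G$ and set $(H,U)=G+G''$. Then $f_n$ converges in law to $E[f(H,U)\mid G]$.

We check the hypotheses of Lemma 2. The vectors $H$ and $U$ are uncorrelated, with covariances $V$ and $C$. The $i$th summand of $H_n-\Gamma_n$ is
$$h_i-(\xi_i-\alpha_i^2)h_i/\beta_i^2=(1-\xi_i)h_i/\beta_i^2.$$
This is zero for a retained observation. A deleted observation has density $(1-rw_{P_n}^2)/(1-r)$ with respect to $P_n$. So the conditional mean of the summand given $Z_i=*$ is $P_n(h-P_nh)/(1-r)=0$. Hence $H-\Gamma$ is a function of $G''$ alone and is independent of $G$.

By (3.3), $E[f\mid G]\le1$. Therefore $E_\pi(1-f_n)_+\to1-Ef$. By Lemma 2 and monotone convergence, we can choose $\ell'$ so that $Ef\ge E(\rho(U)\wedge\ell)-\varepsilon$. Finally,
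$$1-E(\rho(U)\wedge\ell)\le\frac{1+E[\rho(U)\log\rho(U)]}{\log\ell}\le\frac{c_1}{\log\ell},$$
where $c_1$ does not depend on $\varepsilon$, by Lemmas 2 and 4. Thus (3.8) gives $\limsup_nD_n\le1/\ell+c_1/\log\ell$. Letting $\ell\to\infty$ proves (i).

(ii) Draw $t$ uniformly from $[0,1]$, independently of the data. Apply $R_r$ with $r$ equal to the largest point of the grid $\{(1-\delta)^{j+t}:j\in\mathbb Z\}$ below $\hat r$.

For almost every $t$, $r(P)$ is not a grid point. By Lemma 3, the chosen $r$ then equals a constant in $((1-\delta)r(P),r(P))$ with probability tending to one. Apply (i) conditionally on $t$ and integrate. The set of comparison laws in (2.2) is convex, so ignorability is preserved.

(iii) Suppose $\limsup_n\Pr_P(N\ge rn)=q>0$. By Lemma 5, $r\|w\|_\infty^2\le1$. By (3.7) and (2.4), every bounded centered $s$ satisfies
$$r\|Ts\|^2\le\|s\|^2-2\log q.$$
Replacing $s$ by large multiples of itself gives $r\|Ts\|^2\le\|s\|^2$. Since $T1=w\perp Ts$, $\|w\|=1$ and $r\le1$, it follows that $r\|T\|^2\le1$. Hence $r\le r(P)$. ∎

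One can sample from (3.2) by drawing from $\hat\pi$ and accepting with probability $\min(\hat\rho/\hat\ell,1)$. With a fixed cap $\ell$ in place of $\hat\ell$, no normalizing constant has to be computed. The proof shows that the limiting error is then $O(1/\log\ell)$.

## 4 Studentized Trimmed Means and Their Bootstrap

By (2.2), for any events $S_m$ concerning samples of size $m$,
$$\Big|\Pr\nolimits_{P_n}\{(Y_1,\dots,Y_N)\in S_N\}-\sum_m\Pr\nolimits_{P_n}(N=m)\,Q(P_n)^m(S_m)\Big|\le2d_n(P_n).\tag{4.1}$$
So any test or confidence set that is valid for i.i.d. samples from the trimmed law remains asymptotically valid after ignorable trimming. The person who trims need not know which analysis will follow. We record the case studied in [2].

On the real line, let $\theta(P)$ be the mean of $Q(P)$, and put
$$\theta_n=\frac1N\sum_{j=1}^NY_j,\qquad\sigma_n^2=\frac n{N^2}\sum_{j=1}^N(Y_j-\theta_n)^2.$$
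Let $\theta_n^b$ and $\sigma_n^b$ be the same statistics computed from $N$ draws with replacement from $Y_1,\dots,Y_N$. The resample is not trimmed again. Write $\Pr_b$ for the resampling probability, and $\Phi$ for the standard normal law and its distribution function.

**Theorem 4** Let a rule be ignorable at $P$, with $N\to\infty$ in probability. Let $P_n$ be a local sequence such that the laws $Q(P_n)$ are supported in one bounded set and converge weakly to a nondegenerate law. Then, under $P_n$,
$$\frac{\sqrt n(\theta_n-\theta(P_n))}{\sigma_n}\to N(0,1)\quad\text{in distribution},$$
$$\sup_x\Big|\Pr\nolimits_b\Big\{\frac{\sqrt n(\theta_n^b-\theta_n)}{\sigma_n^b}\le x\Big\}-\Phi(x)\Big|\to0\quad\text{in probability}.$$

**Proof** The factors $\sqrt n$ cancel, so both quantities are the usual ones for the sample $Y_1,\dots,Y_N$.

Consider first an i.i.d. sample of any nonrandom size $m_n\to\infty$ from $Q(P_n)$. The observations are uniformly bounded and their variances have a positive limit. Lindeberg's theorem and Chebyshev's inequality give the first assertion. The empirical variance has the same limit in probability, so the same argument applied to the resample gives the second assertion.

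Both assertions therefore hold for an independent random size that tends to infinity in probability. By contiguity, $N\to\infty$ under $P_n$. Now apply (4.1). ∎

The inference concerns the trimmed population, as it does in [1, 2]. The bootstrap statement holds in probability, and we claim no rate of convergence.

## 5 An Example

Suppose every observation more than $c$ standard deviations from the center must be rejected. Following Anscombe's view of a rejection rule as insurance [13], we ask for the smallest premium that an ignorable rule can charge when the data are normal.

Let $\mathcal P$ be the class of laws with continuous, strictly increasing distribution functions, and let $\varphi$ be the standard normal density. Consider functions $u\in H^1(\mathbb R)$ with $0\le u\le1$ that vanish outside $[-c,c]$ and satisfy
$$\int(xu-2u')^2\varphi\le1,\qquad\int\big((x^2-1)u-2xu'\big)^2\varphi\le2.\tag{5.1}$$
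Let $r^*(c)$ be the supremum of $\int u^2\varphi$ over these functions.

**Theorem 5** Let $c>0$.

(i) Let $Q$ be any affine equivariant trimming functional on $\mathcal P$ with $Q(\Phi)$ concentrated on $[-c,c]$. Every rule that is ignorable at $\Phi$ has $\Pr_\Phi(N\ge rn)\to0$ for all $r>r^*(c)$.

(ii) For every $r<r^*(c)$ there are such a functional and an affine invariant rule with the following properties.

- The rule deletes every observation farther than $c\hat\sigma$ from $\hat\mu$. Here $\hat\mu$ and $\hat\sigma$ have bounded influence functions and are consistent for the mean and standard deviation at normal laws.
- At every $P\in\mathcal P$ the rule is ignorable and asymptotically keeps a positive fraction of the data. The conclusions of Theorem 4 hold along every local sequence.
- If $P$ is symmetric, then $Q(P)$ is symmetric about the same center.
- At normal laws, $\Pr(N\ge rn)\to1$.

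(iii) As $c\to\infty$,
$$1-r^*(c)\sim\frac{2e^2}7c^3\varphi(c)\sim\frac{e^2}7\,c^4\,\Phi\{|x|>c\}.$$

The proof of (i) uses only normal alternatives. Part (ii) thus shows that validity on all of $\mathcal P$ costs nothing more at the normal law.

**Proof** (i) Suppose $\limsup_n\Pr_\Phi(N\ge rn)=q>0$. By Lemma 5, $u=\sqrt r\,w_\Phi\le1$. Put $y=u\sqrt\varphi$.

Apply (3.7) to $P_n^\pm=N(\pm t/\sqrt n,1)$. By equivariance, the left side is the lower limit of the squared $L^2(dx)$ norms of
$$\sqrt n\,\big(y(\cdot-t/\sqrt n)-y(\cdot+t/\sqrt n)\big).$$
These functions converge to $-2ty'$ in the sense of distributions. Weak lower semicontinuity gives $y\in H^1$ and $4t^2\int y'^2\le t^2-2\log q$. Letting $t\to\infty$ gives $4\int y'^2\le1$.

The same argument with $P_n^\pm=N(0,e^{\pm2t/\sqrt n})$, whose scores are $\pm t(x^2-1)$, gives $\int(y+2xy')^2\le2$. These two inequalities are (5.1). Hence $r=\int u^2\varphi\le r^*(c)$.

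(ii) Choose $u$ satisfying (5.1) with $\int u^2\varphi>r$. Integration by parts turns (5.1) into
$$\int\big[4u'^2-(2-x^2)(1-u^2)\big]\varphi\le0,\tag{5.2}$$
$$\int\big[4x^2u'^2-(6x^2-x^4-1)(1-u^2)\big]\varphi\le0.\tag{5.3}$$
Replacing $u^2(x)$ by $(u^2(x)+u^2(-x))/2$ does not increase the derivative terms and leaves the others unchanged. Multiplying $u$ by a constant slightly below 1 makes (5.1) strict. After approximation in $H^1$, we may thus assume that $u\in C_c^\infty(-c,c)$ is even, that (5.1) is strict, and that $p=\int u^2\varphi>r$.

We use the weight $u((x-\mu)/\sigma)$ with $\tau=(\mu,\log\sigma)$. It remains to choose $\tau$. Put
$$s_0=(x,\ x^2-1),\qquad y_0=us_0+2\dot u=\big(xu-2u',\ (x^2-1)u-2xu'\big),\qquad\psi=s_0-uy_0.$$
In each pair the first component is odd and the second is even. Integration by parts gives $\Phi\psi=0$.

The matrix $D=\Phi(\psi s_0^T)$ is diagonal. Its entries $\|s_{0j}\|^2-\Phi(uy_{0j}s_{0j})$ are positive, by the Cauchy–Schwarz inequality and the strictness of (5.1). Let $h=D^{-1}\psi$.

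For centered $s$, put $t=\Phi(hs)$ and $s_1=s-t^Ts_0$. Then $\Phi(\psi s_1)=0$, that is, $\Phi(uy_0s_1)=\Phi(s_0s_1)$. Using (5.1) and $u\le1$, we get
$$\begin{aligned}\|us+2\dot u^Tt\|^2&=\|t^Ty_0\|^2+2t^T\Phi(uy_0s_1)+\|us_1\|^2\\&\le\|t^Ts_0\|^2+2t^T\Phi(s_0s_1)+\|s_1\|^2=\|s\|^2.\end{aligned}$$
By (2.5), a functional $\tau$ with influence function $h$ at $\Phi$ gives $r(\Phi)\ge p$.

The operator in (2.5) depends continuously on $h\in L^2(\Phi)$. So we still have $r(\Phi)>r$ if $h$ is replaced by a sufficiently close $\tilde h$. Choose $\tilde h$ smooth, constant outside a compact set and with the same parities as $h$, and normalize it so that $\Phi\tilde h=0$ and $\Phi(\tilde hs_0^T)=I$.

We now build a functional with this influence function. Let $\chi(x)=x^2/(1+x^2)$. For $X,X'$ independent with law $P$, define $\sigma_0$ and $\mu_0$ by
$$E\chi\big(c_2(X-X')/\sigma_0\big)=\tfrac12,\qquad E\arctan\big((X-\mu_0)/\sigma_0\big)=0,$$
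where the constant $c_2$ makes $\sigma_0(\Phi)=1$. Then put
$$\mu=\mu_0+\sigma_0E\tilde h_1\Big(\frac{X-\mu_0}{\sigma_0}\Big),\qquad\log\sigma=\log\sigma_0+E\tilde h_2\Big(\frac{X-\mu_0}{\sigma_0}\Big).$$
Let $\hat\mu$ and $\hat\sigma$ be the empirical versions.

At every $P\in\mathcal P$, the first two equations are strictly monotone in their respective unknowns, with nonzero derivatives. The four equations thus form a triangular system with invertible Jacobian. Its kernels and their first two parameter derivatives are bounded, locally in the parameters.

Taylor's formula and Hoeffding's projection therefore give the three hypotheses of Lemma 1, with a bounded influence function estimated by substitution. Also $Pu^2((\cdot-\mu)/\sigma)>0$, because $P$ has full support.

At $\Phi$, the derivative of $E\tilde h((X-\mu_0)/\sigma_0)$ in $(\mu_0,\log\sigma_0)$ is $-\Phi(\tilde hs_0^T)=-I$. The influence of $(\mu_0,\sigma_0)$ cancels, and $\tau$ has influence function $\tilde h$.

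Now apply Theorem 3(ii) with $(1-\delta)r(\Phi)>r$. Invariance and symmetry follow from the construction and the parities. Along a local sequence, the laws $Q(P_n)$ have uniformly bounded supports and converge to the atomless law $Q(P)$. So Theorem 4 applies.

(iii) Put $\omega=2e^2c^3\varphi(c)$. Adding twice (5.2) to (5.3) gives
$$7\Big(1-\int u^2\varphi\Big)\ge\int\big[4(x^2+2)u'^2+(x^2-2)^2(1-u^2)\big]\varphi.\tag{5.4}$$
The integrand is nonnegative. Put $\upsilon(z)=u(c-z/c)$ for $0\le z\le2$, so that $\upsilon(0)=0$. Uniformly in $u$, the region $x\ge c-2/c$ contributes
$$(1+o(1))\,c^3\varphi(c)\Big[1+\int_0^2(4\upsilon'^2+1-\upsilon^2)e^z\,dz\Big].$$
With $y=\upsilon e^{z/2}$, the bracket equals
$$e^2+4\int_0^2y'^2\,dz-2y(2)^2.$$
By the Cauchy–Schwarz inequality this is at least $e^2$. Equality holds for $\upsilon_0(z)=(z/2)e^{1-z/2}$. The two tails in (5.4) together give $1-r^*(c)\ge(1+o(1))\omega/7$.

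For the reverse inequality, fix $0<\gamma<1/4$. Choose a smooth even $\chi_0\ge0$ supported in $\{2-2\gamma<x^2<2-\gamma\}$, with $\int\chi_0\varphi=1$. Put $\omega'=\omega/(7-6\gamma)$ and define
$$u(x)=\begin{cases}(1-\omega'\chi_0(x))^{1/2},&|x|\le c-2/c,\\ \upsilon_0(c(c-|x|)),&c-2/c\le|x|\le c,\\ 0,&|x|\ge c.\end{cases}$$

The tails contribute $O(\omega/c^2)$ to (5.2) and $(1+o(1))\omega$ to (5.3). The central region contributes at most $-\gamma\omega'+O(\omega^2)$ to (5.2), and at most $-(7-5\gamma)\omega'+O(\omega^2)$ to (5.3). Both constraints therefore hold for large $c$.

The loss is $1-\int u^2\varphi=\omega'+O(\varphi(c)/c)$. Letting $\gamma\to0$ completes the proof. ∎

In the last construction, almost all the deleted observations lie near $\pm\sqrt2$ standard deviations from the center. Cutting the tails makes the trimmed law too informative about scale. Thinning near $\pm\sqrt2$ removes this excess at the least cost without creating an excess of information about location.
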